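# Sharp iteration bounds for full-Newton step interior-point methods with power transformations in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Touil recently obtained the iteration bound $\mathcal O(q^3\sqrt n\log\frac n\epsilon)$ for the full Nesterov–Todd (NT) step algorithm based on the transformation $\psi(t)=t^{q/2}$. We determine the true dependence on $q$. For every real $q\ge2$ and every strictly feasible start of proximity at most $1/(4q)$, a larger update parameter replaces $q^3\sqrt n$ by $K=\max\{q,\sqrt{qn/\log q}\}$. For $n\ge4$, no fixed update parameter that guarantees strict feasibility improves this order. We also find the asymptotically exact constant as $q\to\infty$, when $n\le q\log q$ or $n/(q\log q)\to\infty$. Finally, if the barrier parameter and the step length are chosen adaptively by explicit formulas, the same directions give an $\mathcal O(\sqrt n\log\frac n\epsilon)$ bound whose constant is independent of $q$.

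**Keywords** Semidefinite optimization · Primal-dual interior-point methods · Full-NT step · Algebraically equivalent transformation · Lower bounds

**Mathematics Subject Classification** 90C22 · 90C51

## 1 Introduction

The complexity of a primal-dual interior-point method (IPM) depends on its search direction. Darvay [3] generated new directions for linear optimization (LO) by applying a function $\psi$ to both sides of the centering equation before linearizing it. His choice was $\psi(t)=\sqrt t$, and Wang and Bai [17] carried it over to semidefinite optimization (SDO).

Kheirfam and Nasrollahi [6] studied the family $\psi(t)=t^{q/2}$ for LO. Touil [16] treated it for SDO and obtained the bound $\mathcal O(q^3\sqrt n\log\frac n\epsilon)$. General classes of transformations were analyzed for complementarity problems by Illés, Rigó and Török [5] and, for infeasible methods, by Lee and Yun [8]. These analyses rest on the quadratic convergence of the Newton step, and their constants depend on $\psi$.

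Up to a scalar factor, the direction generated by $t^{q/2}$ is also that of a self-regular kernel function of barrier degree $p=q-1$ [2,11]. For such kernels, Salahi and Terlaky [12] chose the barrier parameter adaptively and obtained $\mathcal O(p\,n^{(p+1)/(2p)}\log\frac n\epsilon)$ iterations for LO. All bounds known to us for this family of directions multiply $\sqrt n$ by a factor that is at least linear in $q$.

In this paper we settle the dependence on $q$ for full steps with a fixed update parameter $\theta$, and we remove it for adaptive steps. Let $q\ge2$ be real, let $(X^0,y^0,S^0)$ be a strictly feasible start, let $0<\epsilon<\langle X^0,S^0\rangle$, and put

$$K=\max\left\{q,\sqrt{\frac{qn}{\log q}}\right\},\qquad L=\log\frac{\langle X^0,S^0\rangle}{\epsilon}.$$

- If the initial proximity is at most $1/(4q)$, the algorithm of [16] with $\theta=1/(2K)$ stops within $\lceil2K(L+\log2)\rceil$ iterations (Theorem 4.4).
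- For $n\ge4$, the supremum $\theta^*$ of the update parameters that guarantee strict feasibility has order exactly $1/K$. Moreover, $\theta^*\sim2/K$ as $q\to\infty$ if $n\le q\log q$ or $n/(q\log q)\to\infty$ (Theorem 4.7).
- With an adaptive barrier parameter and step length, $5\sqrt n\,L+10$ iterations suffice for every $q\ge2$ under the starting condition of [16]. Any other strictly feasible start costs only an additive term independent of $q$ (Theorem 4.9 and Corollary 4.10).

The improvement concerns the joint dependence on $q$ and $n$. For fixed $q$ the order remains $\sqrt n\,L$. Methods that change the barrier in order to exploit a small number of constraints, such as [13], are outside our scope.

The main new tool is an invariant neighborhood that treats small and large eigenvalues differently and does not rely on quadratic convergence. Its one-sided condition on the small eigenvalues resembles that of Ai and Zhang [1]. The adaptive method uses the Tanabe–Todd–Ye potential [14,15] and the argument of Kojima, Mizuno and Yoshise [7], extended to self-scaled cones in [10]. For $q=2$ it uses their direction. What is new there is Lemma 4.8, which shows that their key estimate survives for every $q\ge2$.

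Section 2 introduces the problem and the directions, and Sect. 3 states the algorithms. Section 4 proves the upper and lower bounds. Section 5 compares the bounds numerically, and Sect. 6 concludes.

### 1.1 Notations and terminology

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $\|\cdot\|_F$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. Functions of a symmetric matrix are defined through its spectral decomposition. The matrix $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere, and $\oplus$ denotes a block diagonal sum. We put $[a]_+=\max\{a,0\}$. Logarithms are natural. Throughout, $q\ge2$ and $r=q/2$.

## 2 The SDO problem and preliminaries

### 2.1 The central path

Given $C,A_1,\dots,A_m\in\mathbb S^n$ and $b\in\mathbb R^m$, consider

$$(P)\quad\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\qquad (D)\quad\max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\},$$

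where $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$ and $\mathcal A^*y=\sum_i y_iA_i$.

**Hypothesis.** The $A_i$ are linearly independent, and there is a *strictly feasible* triple $(X,y,S)$, that is, a feasible one with $X,S\succ0$.

The duality gap of a feasible triple is $\langle X,S\rangle$. The central path consists of the strictly feasible triples with $XS=\mu I$ for some $\mu>0$.

### 2.2 The search direction

Let $(X,y,S)$ be strictly feasible and let $\mu>0$. The NT scaling [10] is the matrix $G\succ0$ with $G^2SG^2=X$. Put

$$V=\frac{G^{-1}XG^{-1}}{\sqrt\mu}=\frac{GSG}{\sqrt\mu},\qquad D_X=\frac{G^{-1}\Delta XG^{-1}}{\sqrt\mu},\qquad D_S=\frac{G\Delta SG}{\sqrt\mu}.$$

As in [16], the direction associated with $\psi(t)=t^{q/2}$ is the unique solution of

$$\mathcal A\Delta X=0,\qquad\mathcal A^*\Delta y+\Delta S=0,\qquad D_X+D_S=P_V:=\tfrac2q\left(V^{1-q}-V\right).\tag{2.1}$$

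The first two equations give $\langle D_X,D_S\rangle=0$. The proximity measure is $\sigma=\sigma(X,S;\mu)=\frac12\|P_V\|_F$.

For $w>0$ write $z=w^{-r}$ and define

$$g(w)=w\left(1+\frac{z-1}{q}\right)^2,\qquad\varphi(w)=\frac{w(z-1)^2}{q^2}.$$

Let $w_1,\dots,w_n$ be the eigenvalues of $V^2$, which are those of $XS/\mu$. Then $\sigma^2=\sum_i\varphi(w_i)$, and $V+\frac12P_V$ has eigenvalues $\sqrt{g(w_i)}$.

**Lemma 2.1** *The following statements hold.*

1. *$g(w)-\varphi(w)=(1-\frac1r)w+\frac1rw^{1-r}\ge1$.*
2. *$g$ is convex, with minimum $g(1)=1$.*
3. *$\varphi$ is convex on $(0,1]$, and $0\le\varphi'\le\frac1{2q}$ on $[1,\infty)$.*
4. *$\sqrt{g(w)}-1\le\sqrt w\,(z-1)^2/(qz)$.*

*Proof* The identity in (1) follows by expansion, and the inequality is the weighted arithmetic–geometric mean inequality. Hence $g\ge1=g(1)$. Also, $g$ is a nonnegative combination of the convex functions $w$, $w^{1-r}$ and $w^{1-q}$. This proves (2).

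For (3), differentiation gives

$$q^2\varphi'=(1-z)^2+qz(1-z),\qquad q\varphi''=w^{-1-r}\big((q-1)z-(r-1)\big).$$

The second expression is positive for $z\ge1$. For $z\le1$ the first lies between $0$ and $r(1-z^2)\le r$.

For (4), use $w^{-1/2}=z^{1/q}\ge1+\frac1q\log z$ and then $\log z\ge1-\frac1z$:

$$\sqrt{g(w)}-1=\sqrt w\left(1+\frac{z-1}q-z^{1/q}\right)\le\frac{\sqrt w}q(z-1-\log z)\le\frac{\sqrt w(z-1)^2}{qz}.\qquad\square$$

## 3 The algorithms

The first algorithm is that of [16], with different parameters.

**Algorithm 1** Full-Newton step algorithm

> **Require:** $\epsilon>0$; $\theta\in(0,1)$, by default $\theta=1/(2K)$; a strictly feasible $(X^0,y^0,S^0)$ with $\sigma(X^0,S^0;\mu_0)\le1/(4q)$, where $\mu_0=\langle X^0,S^0\rangle/n$.
>
> Set $(X,y,S):=(X^0,y^0,S^0)$ and $\mu:=\mu_0$.
>
> **while** $\langle X,S\rangle>\epsilon$ **do**
> 1. Solve (2.1).
> 2. Set $(X,y,S):=(X,y,S)+(\Delta X,\Delta y,\Delta S)$.
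> 3. Set $\mu:=(1-\theta)\mu$.

The starting condition of [16] is

$$\sigma(X^0,S^0;\mu_0)<\frac2{(q-1)^2+2}.\tag{3.1}$$

It implies ours when $q\ge10$. For smaller $q$ our condition can be more restrictive, but in that range both iteration bounds have order $\sqrt n\,L$.

For the second algorithm, let $\bar\mu=\langle X,S\rangle/n$ and $U=GSG/\sqrt{\bar\mu}$, so that $\|U\|_F^2=n$. Define

$$\kappa=\frac{\operatorname{tr}U^{2-q}}n,\qquad R=U^{1-q}-\kappa U,\qquad\chi=\frac{\langle U^{-1},R\rangle}{\|R\|_F^2},\tag{3.2}$$

with $\chi=1$ if $R=0$. Lemma 4.8 shows that $\chi>0$ and that the steps below are well defined.

**Algorithm 2** Adaptive step algorithm

> **Require:** $\epsilon>0$; any strictly feasible $(X^0,y^0,S^0)$.
>
> Set $(X,y,S):=(X^0,y^0,S^0)$.
>
> **while** $\langle X,S\rangle>\epsilon$ **do**
> 1. Compute (3.2) and set $\mu:=\bar\mu\,\big(\chi/(\chi\kappa+n^{-1/2})\big)^{2/q}$.
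> 2. Solve (2.1) and set $\alpha:=\lambda_{\min}(V)/(5\sigma)$.
> 3. Set $(X,y,S):=(X,y,S)+\alpha(\Delta X,\Delta y,\Delta S)$.

Both algorithms solve one NT system per iteration and use no line search. In Algorithm 2, $\alpha$ may exceed one.

## 4 Analysis of the algorithms

### 4.1 The iteration bound for full steps

We first describe the spectrum after a full step. The proof uses the triangularization argument behind Fan's majorization theorem [4].

**Lemma 4.1** *If $\sigma<1$, the full step is strictly feasible. Whenever the full step is strictly feasible, the eigenvalues $w_i^+$ of $X_+S_+/\mu$ satisfy*

$$\sum_i[1-w_i^+]_+\le\sigma^2,\qquad\sum_i[w_i^+-a]_+\le\sum_i[g(w_i)-a]_+\quad(a\in\mathbb R),\tag{4.1}$$

*and $\langle X_+,S_+\rangle\ge n\mu$.*

*Proof* Put $B=V+\frac12P_V$ and $Q=\frac12(D_X-D_S)$. Lemma 2.1(2) gives $B\succeq I$, and orthogonality gives $\|Q\|_F=\sigma$. Since

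$$X_+=\sqrt\mu\,G(B+Q)G,\qquad S_+=\sqrt\mu\,G^{-1}(B-Q)G^{-1},$$

the step is strictly feasible if $\sigma<1$.

Now suppose that $X_+,S_+\succ0$. The matrix $(B+Q)(B-Q)$ is similar to $X_+S_+/\mu$ and has real eigenvalues. It is therefore triangular in some orthonormal basis $u_1,\dots,u_n$. As $QB-BQ$ is skew-symmetric,

$$w_i^+=u_i^TB^2u_i-\|Qu_i\|^2,\qquad\sum_i\|Qu_i\|^2=\sigma^2.$$

The first inequality in (4.1) follows from $u_i^TB^2u_i\ge1$. The second follows by summing $[w_i^+-a]_+\le u_i^T[B^2-aI]_+u_i$. Finally, $\sum_iw_i^+=\sum_i(g-\varphi)(w_i)\ge n$ by Lemma 2.1(1). $\square$

An eigenvalue below one receives a correction that grows exponentially with $q$, so the total deficit must stay small. An eigenvalue above one returns slowly, but contributes little to $\sigma$. Our neighborhood reflects this difference. Put

$$Z=1+\frac{\sqrt q}4,\qquad\delta=1-Z^{-2/q},\qquad\beta=1-\sqrt{1-\theta},\qquad\zeta=1-q\beta.$$

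When $\zeta>0$, put also

$$\omega=\zeta^{-2/q},\qquad h=\frac2{15Z(1-\theta)},\qquad\Gamma=\frac{h(2+qh)}\zeta.$$

Let $\mathcal N$ be the set of strictly feasible $(X,y,S;\mu)$ with

$$\sum_i[1-w_i]_+\le\delta,\qquad\max_iw_i\le\omega+h,\qquad\sum_i[w_i-\omega]_+\le\Gamma.\tag{4.2}$$

We shall impose the condition

$$\zeta>0,\qquad qn\omega\beta^2+\frac1{16}+\frac1{7\zeta(1-\theta)^2}\le q\delta.\tag{4.3}$$

**Lemma 4.2** *Assume (4.3). Every point of $\mathcal N$ satisfies*

$$\sigma^2\le\delta<1\qquad\text{and}\qquad\sum_{w_i<1}\big(g(w_i)-1\big)\le(1-\theta)h.$$

*Proof* Let $f\ge0$ be convex on $(0,1]$ with $f(1)=0$. For $w_i<1$ we have $f(w_i)\le\frac{1-w_i}\delta f(1-\delta)$, so $\sum_{w_i<1}f(w_i)\le f(1-\delta)$. We apply this to $g-1$ and to $\varphi$. At $w=1-\delta$ we have $z=Z$, and $(Z-1)^2=q/16$. Lemma 2.1(4) and the definition of $\varphi$ give

$$g(1-\delta)-1\le\frac1{16Z}\left(2+\frac1{16}\right)\le\frac2{15Z},\qquad\varphi(1-\delta)\le\frac1{16q}.$$

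This proves the second assertion.

For $w_i\ge1$, Lemma 2.1(3) gives $\varphi(w_i)\le\varphi(\omega)+[w_i-\omega]_+/(2q)$, where $\varphi(\omega)=\omega\beta^2$. Hence

$$q\sigma^2\le\frac1{16}+qn\omega\beta^2+\frac{h+qh^2/2}\zeta.$$

Using $q=16(Z-1)^2$, we find

$$h+\frac{qh^2}2\le\frac{32}{225(1-\theta)^2}\left(\frac1Z+\Big(1-\frac1Z\Big)^2\right)\le\frac1{7(1-\theta)^2}.$$

Now (4.3) yields $\sigma^2\le\delta$. $\square$

**Lemma 4.3** *Assume (4.3). If the current point lies in $\mathcal N$ or satisfies $\sigma\le1/(4q)$, then one iteration of Algorithm 1 produces a point of $\mathcal N$.*

*Proof* In both cases $\sigma^2\le\delta<1$. In the second case this is because (4.3) implies $\delta\ge1/(16q)$. So the step is strictly feasible. After the update of $\mu$ the eigenvalues are $\hat w_i=w_i^+/(1-\theta)\ge w_i^+$, and (4.1) gives the first condition in (4.2).

Put $M=g/(1-\theta)$. By (4.1), $\sum_i[\hat w_i-a]_+\le\sum_i[M(w_i)-a]_+$ for all $a$. Taking $a=\omega+h$ and $a=\omega$, it suffices to prove

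$$\max_iM(w_i)\le\omega+h,\qquad\sum_i[M(w_i)-\omega]_+\le\Gamma.\tag{4.4}$$

Since $\omega^{-r}=\zeta$, we have $g(\omega)=\omega(1-\beta)^2$. Thus $M(1)\le M(\omega)=\omega$, and

$$[M(w)-\omega]_+\le\frac{g(w)-1}{1-\theta}\qquad(w>0).\tag{4.5}$$

*Case 1: the point lies in $\mathcal N$.* By (4.5) and Lemma 4.2, the eigenvalues below one contribute at most $h$ to the sum in (4.4). Those in $[1,\omega]$ contribute nothing, because $M$ is increasing there.

To treat the others, take $w=\omega+h$ and $z=w^{-r}<\zeta$. Then

$$M(w)=w\left(1-\frac{\zeta-z}{q(1-\beta)}\right)^2\le w-\frac{w(\zeta-z)}q,$$

since the expression being squared lies in $(0,1)$. Bernoulli's inequality gives $z\le\zeta/(1+rh/\omega)$. Therefore

$$w-M(w)\ge\frac{\omega\zeta}q\cdot\frac{rh/\omega}{1+rh/\omega}\ge\frac{\zeta h}{2+qh}=\frac{h^2}\Gamma.$$

By convexity of $M$,

$$M(w_i)-\omega\le\left(1-\frac h\Gamma\right)(w_i-\omega)\qquad\text{for }\omega\le w_i\le\omega+h.$$

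So every term of the sum in (4.4) is at most $h$, and the sum is at most $h+(1-h/\Gamma)\Gamma=\Gamma$.

*Case 2: $\sigma\le1/(4q)$.* With $z_i=w_i^{-r}$ we have $\sum_iw_i(z_i-1)^2\le1/16$. It follows that $z_i\ge3/4$, and hence $\sqrt{w_i}\,z_i=z_i^{1-1/q}\ge3/4$, for every $i$. Lemma 2.1(4) gives $\sum_i(\sqrt{g(w_i)}-1)\le1/(12q)$. As $Z\le0.68q$,

$$\sum_i\big(g(w_i)-1\big)\le\frac1{12q}\left(2+\frac1{24}\right)\le\frac2{15Z}.$$

By (4.5), the sum in (4.4) is at most $h\le\Gamma$, which proves both parts of (4.4). $\square$

**Theorem 4.4** *For each $\eta\in(0,2)$ there is a number $q_0(\eta)$, independent of $n$, with the following property. Suppose that either*

1. *$q\ge2$ and $0<\theta\le1/(2K)$, or*
2. *$q\ge q_0(\eta)$ and $0<\theta\le(2-\eta)/K$.*

*Then all iterates of Algorithm 1 are strictly feasible, and it stops after at most $\lceil(L+\log2)/\theta\rceil$ iterations. With the default $\theta$, this is*

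$$\mathcal O\left(\left(q+\sqrt{\frac{qn}{\log q}}\right)\log\frac{2\langle X^0,S^0\rangle}\epsilon\right)$$

*with an absolute constant.*

*Proof* We verify (4.3) and $\omega+h\le2$. From $1-e^{-x}\ge x(1-x/2)$ and $\log Z\le\sqrt q/4$ we get

$$q\delta\ge2\left(1-\frac1{4\sqrt q}\right)\log Z\ge1.64\log Z.\tag{4.6}$$

In case (1), $\theta\le1/(2q)\le1/4$ and $qn\theta^2\le\frac14\log q$. Hence

$$\beta\le0.54\,\theta,\qquad\zeta\ge0.73,\qquad\omega\le1/\zeta\le1.37,\qquad h\le0.14.$$

The left side of the second inequality in (4.3) is thus at most $0.1\log q+0.42$. At $q=2$ this is less than $0.49$, while $1.64\log Z>0.49$. The derivative of $1.64\log Z$ with respect to $\log q$ is $0.82(1-1/Z)>0.2$. So (4.3) holds for all $q\ge2$.

In case (2), let $q\to\infty$. Uniformly in $n$ and $\theta$, we have $\beta=(\frac12+o(1))\theta$ and $\zeta\ge\eta/2-o(1)$, so that $\omega\to1$ and $h\to0$. The left side of the second inequality in (4.3) is at most $\big((1-\eta/2)^2+o(1)\big)\log q$. By (4.6), the right side is at least $(1-o(1))\log q$. So (4.3) holds for large $q$.

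By Lemma 4.3, the $k$th iterate lies in $\mathcal N$ for every $k\ge1$. Consequently,

$$\langle X^k,S^k\rangle\le n(\omega+h)(1-\theta)^k\mu_0\le2e^{-k\theta}\langle X^0,S^0\rangle,$$

which gives the bound. $\square$

### 4.2 Optimality of the update parameter

Call $\theta\in(0,1)$ *safe* for $(n,q)$ if Algorithm 1 produces only strictly feasible points, for every problem of order $n$, every permitted start and every $\epsilon>0$. Let $\theta^*(n,q)$ be the supremum of the safe values. Since $\epsilon$ is arbitrary, we may ignore the stopping test when showing that a value is unsafe.

The examples below start on the central path or arbitrarily close to it. They therefore apply under (3.1) as well. In all of them $\mu_0=1$, and we write $\mu_k=(1-\theta)^k$.

Define

$$\pi_\mu(p)=\frac{(\mu/p)^r-1}r>-\frac2q\qquad(p>0).$$

Suppose that $X$ and $S$ are block diagonal and that $XS=pI$ on some block. There $G^2=\sqrt p\,S^{-1}$, so for block diagonal directions the last equation of (2.1) becomes, on that block,

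$$\Delta X\,S+X\Delta S=p\,\pi_\mu(p)I.\tag{4.7}$$

**Lemma 4.5** *If $n\ge4$, no $\theta>2/q$ is safe.*

*Proof* Since $\theta<1$, we have $q>2$. Begin with the problem of order three given by

$$A_1=E_{11},\qquad A_2=E_{12}+E_{21}+E_{33},\qquad b=(1,0)^T,\qquad C=E_{22}.$$

Its linear constraints are satisfied by $y=-(x^2+a,\,x)^T$ and

$$X=\begin{pmatrix}1&-x\\-x&x^2+a\end{pmatrix}\oplus(2x),\qquad S=\begin{pmatrix}x^2+a&x\\x&1\end{pmatrix}\oplus(x).$$

This point is strictly feasible exactly when $x,a>0$, and $XS=aI_2\oplus(d)$ with $d=2x^2$.

Differentiating this identity and using (4.7), we see that the search direction is the tangent vector of the family with $\dot a=a\pi_\mu(a)$ and $\dot x=x\pi_\mu(d)/2$. The full step stays in the family, with parameters $x+\dot x$ and $a+\dot a-\dot x^2$. Writing $\rho=1-2/q$, we obtain

$$d_{k+1}=d_k\big(1+\tfrac12\pi_{\mu_k}(d_k)\big)^2,\qquad a_{k+1}=f_k(a_k)-e_k,$$

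where

$$f_k(a)=\rho a+\tfrac1r\mu_k^ra^{1-r},\qquad e_k=\tfrac18d_k\,\pi_{\mu_k}(d_k)^2.$$

Append a block of order $n-3$ on which $A_1=A_2=0$ and $C=I$. It does not affect these recurrences. Start with $d_0=1$ and $a_0\in J_0=[1-\nu,1+\nu]$. On the new block take $S^0=I$ and $X^0=\big(1-\frac{2(a_0-1)}{n-3}\big)I$. Then $\mu_0=1$, and all these starts are permitted if $\nu>0$ is small.

The numbers $d_k$ and $e_k$ do not depend on $a_0$. We have $d_k\ge(1-1/q)^{2k}$ and $1-\theta<\rho<(1-1/q)^2$. Hence $\pi_{\mu_k}(d_k)\to-2/q$, and

$$e_k/\rho^k\to\infty,\qquad\mu_k/\rho^k\to0,\tag{4.8}$$

both at least geometrically.

Suppose that $\theta$ is safe. As $a_0$ ranges over $J_0$, $a_k$ ranges over an interval $J_k\subset(0,\infty)$. Its length $|J_k|$ is positive, because each $f_k$ is strictly convex.

For large $k$ we have $f_k(\mu_k/2)\le2^r\mu_k\le e_k$ and $f_k(e_k)\le e_k$. By convexity, $a_k\in[\mu_k/2,e_k]$ would give $a_{k+1}\le0$. Therefore

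$$J_k\subset(0,\mu_k/2)\qquad\text{or}\qquad J_k\subset(e_k,\infty).$$

In either case $f_k'(a)=\rho\big(1-(\mu_k/a)^r\big)$ satisfies $|f_k'|\ge\rho(1-\mu_k/e_k)$ on $J_k$. The ratios $\mu_k/e_k$ decay geometrically, so $|J_k|/\rho^k$ is bounded away from zero. By (4.8), the first alternative is impossible for large $k$.

Under the second alternative, $f_k(a_k)\le\rho a_k+\mu_k$. So for all large $k$,

$$\frac{a_{k+1}}{\rho^{k+1}}\le\frac{a_k}{\rho^k}-\frac{e_k-\mu_k}{\rho^{k+1}}.$$

By (4.8), $a_k$ eventually becomes negative, a contradiction. $\square$

For $\theta\le2/q$ put $t=\big(1-(1-\theta)^r\big)/r$. Since $1-r\theta\le(1-\theta)^r\le1/(1+r\theta)$,

$$\frac\theta2\le\frac\theta{1+r\theta}\le t\le\theta\le\frac2q.\tag{4.9}$$

The next example begins with the familiar worst case for a single step, in which the second-order term is concentrated in one coordinate (cf. [9]). Two further steps amplify the resulting error.

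**Lemma 4.6** *Let $n\ge4$, and let $\theta\le2/q$ be safe. Then:*

1. *$t<2/\sqrt n$.*
2. *For each $c\in(1,2)$ there is $q_1(c)$, independent of $n$ and $\theta$, such that $nt^2<4c\,(\log q)/q$ whenever $q\ge q_1(c)$.*

*Proof* Take $m=1$, $A_1=\operatorname{diag}(u)$ with $u\ne0$, $b=\operatorname{tr}A_1$, $C=X^0=S^0=I$ and $y^0=0$. All iterates are diagonal, say $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. Put $p_i=x_is_i$ and $\pi_i=\pi_\mu(p_i)$. By (2.1) and (4.7), $\Delta s=\gamma u$ and

$$\gamma=\frac{\sum_iu_ix_i\pi_i}{\sum_iu_i^2x_i/s_i},\qquad s_i^+=s_i(1+\xi_i),\qquad x_i^+=x_i(1+\pi_i-\xi_i),\tag{4.10}$$

where $\xi_i=\gamma u_i/s_i$. In particular,

$$p_i^+=p_i(1+\pi_i+\pi_i\xi_i-\xi_i^2)\le p_i(1+\pi_i/2)^2.\tag{4.11}$$

The step with parameter $\mu_0$ is zero. In the step with parameter $\mu_1$, every $\pi_i$ equals $-t$.

For (1), choose $u=(1,(n-1)^{-1/2},\dots,(n-1)^{-1/2})$. This step gives $s_1^+=1-\frac t2(1+\sqrt{n-1})\le1-\frac t2\sqrt n$, and $s_1^+$ must be positive.

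For (2), put $\ell=\log q$ and suppose that $nt^2\ge4c\ell/q$. All asymptotic notation refers to $q\to\infty$ with $c$ fixed, uniformly in $n$ and $\theta$. Let

$$N=\left\lfloor\frac{4c\ell}{qt^2}\right\rfloor-2\le n-2,\qquad u=\big(1,\ \ell^{-1},\ \underbrace{N^{-1/2},\dots,N^{-1/2}}_{N},\ 0,\dots,0\big).$$

By (4.9), $N\to\infty$, $Nt^2\sim4c\ell/q$, and $\mu_k=1+\mathcal O(t)$ for $k\le3$. Below, $j$ denotes any of the indices $3,\dots,N+2$. Coordinates with $u_i=0$ do not affect $\gamma$.

*The step with $\mu_1$.* Here $\gamma\sim-t\sqrt N/2$, so $\gamma^2\sim c\ell/q$ and $\xi_j=\mathcal O(t)$. After this step all $x_i$ and $s_i$ are $1+o(1)$, and (4.11) gives

$$p_1=1-(c+o(1))\frac\ell q,\qquad p_2=1+\mathcal O(1/q),\qquad p_j=1+\mathcal O(t).$$

*The step with $\mu_2$.* As $rt\le1$, we now have

$$\pi_1=q^{c/2-1+o(1)}=o(1),\qquad\pi_2=\mathcal O(1/q),\qquad\pi_j=\mathcal O(t).$$

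The indices other than $1$ contribute $\mathcal O(1/q+t\sqrt N)=\mathcal O(\sqrt{\ell/q})$ to the numerator of $\gamma$. This is $o(\pi_1)$ because $c>1$. The denominator is $2+o(1)$. Thus $\xi_1\sim\pi_1/2$ and $\xi_2\sim\pi_1/(2\ell)$. After this step all $x_i$ and $s_i$ are still $1+o(1)$, and (4.11) gives

$$p_1>1,\qquad p_2=1-q^{c-2+o(1)},\qquad p_j\le1+\mathcal O(t).$$

*The step with $\mu_3$.* Now $-2/q<\pi_1<0$, and Bernoulli's inequality gives $\pi_j\ge\mu_3/p_j-1\ge-\mathcal O(t)$. So the negative terms in the numerator of $\gamma$ sum to $o(1)$. On the other hand,

$$\pi_2=\tfrac2q\left(\exp\big(q^{c-1+o(1)}\big)-1\right)$$

grows faster than every power of $q$. Hence $\gamma\to+\infty$, and (4.10) gives $x_1^+<0$ for large $q$. This contradicts the safety of $\theta$. $\square$

**Theorem 4.7** *There is an absolute constant $c_0$ such that, for all $n\ge4$ and $q\ge2$,*

$$\frac1{2K}\le\theta^*(n,q)\le\frac{c_0}K.$$

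*With any safe $\theta$, Algorithm 1 needs at least $(K/c_0-1)L$ iterations on every problem of order $n$. Moreover, $K\theta^*(n,q)\to2$ along every sequence with $n\ge4$ and $q\to\infty$ on which either $n\le q\log q$ or $n/(q\log q)\to\infty$.*

*Proof* Theorem 4.4 gives $\theta^*\ge1/(2K)$, and also $\liminf K\theta^*\ge2$ as $q\to\infty$.

Let $\theta$ be safe. Lemma 4.5 gives $\theta\le2/q$, so $\theta\le2t$ by (4.9). If $q\ge q_1(3/2)$, Lemma 4.6(2) gives $\theta<5\sqrt{\log q/(qn)}$. For the remaining bounded range of $q$, Lemma 4.6(1) gives $\theta<4/\sqrt n=\mathcal O(\sqrt{\log q/(qn)})$. Hence $\theta\le c_0/K$.

By Lemma 4.1, $\langle X^k,S^k\rangle\ge(1-\theta)^k\langle X^0,S^0\rangle$. Since $-\log(1-\theta)\le\theta/(1-\theta)$, at least $(1/\theta-1)L$ iterations are needed.

If $n\le q\log q$, then $K=q$ and $K\theta^*\le2$. If $n/(q\log q)\to\infty$, then $r\theta\le c_0q/(2K)\to0$, so $t\sim\theta$ by (4.9). Lemma 4.6(2) then gives $\limsup K\theta^*\le2\sqrt c$ for every $c\in(1,2)$. $\square$

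### 4.3 An iteration bound independent of $q$

We turn to Algorithm 2. Define

$$\Psi=-\log\det U^2,\qquad\Phi=\sqrt n\log\langle X,S\rangle+\Psi.$$

Then $\Psi\ge0$ by the arithmetic–geometric mean inequality, and

$$\Phi=(n+\sqrt n)\log\langle X,S\rangle-\log\det X-\log\det S-n\log n$$

is the Tanabe–Todd–Ye potential. Neither function involves $q$.

**Lemma 4.8** *Let $H=\chi R-U/\sqrt n$. Then $\chi>0$, the matrix $P_V$ used by Algorithm 2 is a positive multiple of $H$, and*

$$\big\langle U^{-1}-(1+n^{-1/2})U,\ H\big\rangle=\|H\|_F^2,\qquad\lambda_{\min}(U)\,\|H\|_F\ge\frac{\sqrt3}2.\tag{4.12}$$

*Proof* Here let $w_i$ be the eigenvalues of $U^2$, and let $w_*$ be the smallest. Then $\sum_iw_i=n$ and $\langle U,R\rangle=\sum_iw_i(w_i^{-r}-\kappa)=0$. Consequently,

$$\Lambda:=\langle U^{-1},R\rangle=\sum_i(1-w_i)(w_i^{-r}-\kappa)=\sum_i(1-w_i)(w_i^{-r}-1).$$

Every term of the last sum is nonnegative. Moreover, $R=0$ exactly when $U=I$, and otherwise $\Lambda>0$. Thus $\chi>0$.

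Since $V^{-q}=(\mu/\bar\mu)^rU^{-q}$, the matrix $P_V=\frac2qV(V^{-q}-I)$ is a positive multiple of $\chi U^{1-q}-(\chi\kappa+n^{-1/2})U=H$. Both sides of the equality in (4.12) equal $1+\chi\Lambda$.

The inequality is clear if $U=I$, so let $w_*<1$. By convexity of $u\mapsto u^r$,

$$0\le\frac{u^r-1}{u-1}\le m_*:=\frac{w_*^{-r}-1}{w_*^{-1}-1}\qquad(0<u\le1/w_*,\ u\ne1).$$

The number $\kappa$ is the mean of the $w_i^{-r}$ with weights $w_i/n$. Taking $u=1/w_i$, we therefore get

$$\|R\|_F^2=\sum_iw_i(w_i^{-r}-\kappa)^2\le\sum_iw_i(w_i^{-r}-1)^2\le m_*\Lambda.$$

Keeping only the term of $\Lambda$ that belongs to $w_*$ gives $\Lambda\ge m_*(1-w_*)^2/w_*$. Hence

$$w_*\|H\|_F^2=w_*+\frac{w_*\Lambda^2}{\|R\|_F^2}\ge w_*+(1-w_*)^2\ge\frac34.\qquad\square$$

**Theorem 4.9** *For every $q\ge2$ and every strictly feasible start, Algorithm 2 maintains strict feasibility and stops after at most $\lceil5\sqrt n\,L+5\Psi_0\rceil$ iterations, where $\Psi_0$ is the initial value of $\Psi$.*

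*Proof* Put $F_X=\alpha\sqrt{\mu/\bar\mu}\,D_X$ and $F_S=\alpha\sqrt{\mu/\bar\mu}\,D_S$. Then

$$X_+=\sqrt{\bar\mu}\,G(U+F_X)G,\qquad S_+=\sqrt{\bar\mu}\,G^{-1}(U+F_S)G^{-1}.$$

By Lemma 4.8 and the choice of $\alpha$, we have $F_X+F_S=\tau H$ with $\tau\|H\|_F=\frac25\lambda_{\min}(U)$.

As $F_X$ and $F_S$ are orthogonal, the squares of the $2n$ eigenvalues of $U^{-1/2}F_XU^{-1/2}$ and $U^{-1/2}F_SU^{-1/2}$ sum to at most $4/25$. So the step is strictly feasible. Also, $\langle X_+,S_+\rangle=\bar\mu(n+\tau\langle U,H\rangle)$.

Apply $\log(1+x)\le x$ to the gap. Apply $-\log(1+x)\le-x+\frac56x^2$, valid for $|x|\le\frac25$, to the $2n$ eigenvalues. With (4.12), this gives

$$\Phi_+-\Phi\le\tau\big\langle(1+n^{-1/2})U-U^{-1},H\big\rangle+\frac2{15}=-\tau\|H\|_F^2+\frac2{15}\le-\frac{\sqrt3}5+\frac2{15}<-\frac15.$$

Since $\Psi\ge0$, after $k$ iterations we have

$$\sqrt n\log\langle X^k,S^k\rangle\le\sqrt n\log\langle X^0,S^0\rangle+\Psi_0-\frac k5,$$

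and the bound follows. $\square$

**Corollary 4.10** *Under the starting condition (3.1), Algorithm 2 needs at most $5\sqrt n\,L+10$ iterations for every $q\ge2$. If $X^0=S^0=I$, this bound is $5\sqrt n\log\frac n\epsilon+10$.*

*Proof* Let $w_i$ be the eigenvalues of $X^0S^0/\mu_0$. They sum to $n$, and $r\ge1$, so

$$\Psi_0=\sum_i(w_i-1-\log w_i)\le\sum_iw_i(w_i^{-1}-1)^2\le\sum_iw_i(w_i^{-r}-1)^2=q^2\sigma^2.$$

For $q\ge2$, (3.1) gives $q\sigma<4/3$. Thus $5\Psi_0<9$. $\square$

## 5 Numerical comparison of the bounds

Table 1 lists the coefficient of $L$ in each bound for $n=50$, the largest order tested in [16]. The entries are rounded values of the formulas and do not come from computational experiments.

**Table 1** Coefficient of $L$ in the iteration bounds for $n=50$

| Bound | $q=2$ | $q=3$ | $q=5$ | $q=10$ | $q=100$ |
|---|---|---|---|---|---|
| [16]: $((2q-1)^3-5q)\sqrt n$ | 120 | 778 | 4978 | 48147 | $5.6\times10^7$ |
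| Algorithm 1: $2K$ | 24.0 | 23.4 | 24.9 | 29.5 | 200 |
| Algorithm 2: $5\sqrt n$ | 35.4 | 35.4 | 35.4 | 35.4 | 35.4 |

The constants $2$ and $5$ were chosen to hold for all $q\ge2$ at once. For the classical direction $q=2$, specialized analyses give smaller ones.

## 6 Conclusion

For $q\ge2$, $n\ge4$ and starts near the central path, the full-NT step algorithm based on $t^{q/2}$, run with the best safe fixed update, needs $\Theta(q+\sqrt{qn/\log q})$ iterations per unit of $L$ as $L\to\infty$. This replaces the factor $q^3\sqrt n$ of [16]. The remaining dependence on $q$ comes from combining full steps with a fixed update, since Algorithm 2 uses the same directions and its bound does not involve $q$.

Two questions remain. When $n$ exceeds $q\log q$ by only a bounded factor, we have determined the order of $\theta^*$ but not its exact constant. We have also not determined the complexity of full steps combined with an adaptive barrier parameter.
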